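# Near-optimal sensor coverage in constant time with the *weighted*-$D^2$ sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coverage of a planar convex region with an arbitrary bounded density by $k$ mobile sensors. Deshpande proposed starting the Lloyd descent from a weighted-$D^2$ sample. He proved that the sample is $O(\log k)$-competitive, and observed in simulations that it shortens the motion of the sensors. We prove that, for a Lloyd descent with a small amount of noise, the saving grows without bound with $k$. From a weighted-$D^2$ sample, with a small fraction of the sensors left in place, the descent reaches $1+\varepsilon$ times the *global* optimum in a time that does not depend on $k$. The average distance traveled is $O(k^{-1/2})$. From a uniform random start, for every nonconstant density, it needs time $\Theta(k)$ and distance $\Omega(1)$. Both results follow from a general law: up to the factor $1+\varepsilon$, the descent matches any centralized planner, in a time proportional to the square of the distance the planner moves the sensors.

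## 1 Introduction

A network of mobile sensors covers a region well when the important locations are close to some sensor. Cortés et al. [7] measured this by the mean squared distance to the nearest sensor. They reduced this metric with the Lloyd descent, in which each sensor moves toward the centroid of its Voronoi cell. The descent needs only local information, but it is only guaranteed to approach a critical configuration.

Deshpande [8] asked what a good initial configuration can add. He adapted the $k$-means++ rule [1] and showed that the resulting weighted-$D^2$ sample is $O(\log k)$-competitive. In his simulations with 10 and 20 sensors, the sample had almost no effect on the final coverage. It did reduce the distance traveled by a quarter to a third, which suggests savings in energy and time. To our knowledge, no theorem supports these savings.

In this paper we prove them in the many-sensor regime, together with near-global optimality. We make two changes to the descent. We add a small noise, so that it can leave local minima. We also keep a small fraction of the sensors parked, so that large holes cannot open. Started from a weighted-$D^2$ sample, this distributed law attains $(1+\varepsilon)$-optimal expected coverage in a time independent of $k$. The density may be discontinuous, have many modes and vanish on open sets.

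The proof has two steps. The first holds for general initial configurations. Suppose a centralized planner can reach some coverage by moving the sensors an average of $w$ sensor spacings. Then the descent nearly reaches that coverage in time $O(w^2)$, with average displacement $O(w)$. Such a bound is familiar for convex functions, but the coverage metric is not convex. The second step shows that $w=O(1)$ for the weighted-$D^2$ sampling. The sampling already puts almost the optimal number of sensors into most squares that are a large constant number of spacings wide.

**Organization:** Section 2 reviews earlier work. Section 3 sets up the problem and states the main theorem. Section 4 compares the descent with a planner. Section 5 constructs a short plan for the weighted-$D^2$ sample and proves the main theorem. Section 6 treats the uniform random start, and Section 7 concludes. The Appendix proves a local law of large numbers for the sampling.

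## 2 Related work

Gradient laws for coverage were developed in [6,7]. Portales, Cazelles and Pauwels [23] proved that Lloyd's iterates converge to a single critical point for globally subanalytic densities. These results do not bound the quality of the limit.

The $O(\log k)$ guarantee for $D^2$ sampling is due to Arthur and Vassilvitskii [1]. Its constant was improved in [18] and determined in [24], and its order is tight in the plane [3]. Pareek and Shit [20] improved the coverage guarantee of [8] to $1+\varepsilon$, with a centralized algorithm whose time is exponential in $k$. For discrete $k$-means in fixed dimension, local search gives approximation schemes [5,9], even in nearly linear time [4]. These algorithms may relocate a center anywhere, and they do not address motion. Our comparison of two configurations block by block is in their spirit, and uses shifted grids as in [15].

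Adding noise to Lloyd's algorithm is an old heuristic [26], and Langevin exploration was recently studied for the variant with prescribed cell masses [13]. The general theory of annealed diffusions [11] gives global convergence, but no useful bound in $k$. We use instead the fact that a distribution which dissipates little entropy is locally close to equilibrium. This idea comes from Holley [16] and from Guo, Papanicolaou and Varadhan [14], and it has been applied to algorithms in [2,17]. Lemma 4 below is a relative of the block estimates of [14]. Lemma 5 plays the role that the HWI inequality [19] plays under convexity.

A continuous-time form of $D^2$ sampling appears in [18]. The counting of chains in the Appendix is borrowed from random sequential packing [22].

## 3 Coverage problem and weighted-$D^2$ sampling

### 3.1 Coverage problem formulation

Let $Q\subset\mathbb R^2$ be compact and convex, scaled to have area 1. Let $\phi$ be a measurable probability density on $Q$ with $\phi\le b$, extended by zero outside $Q$. Write $D_X(q)$ for the distance from $q$ to a finite set $X$. The coverage metric and its optimum are
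$$H(X)=\int_Q D_X(q)^2\phi(q)\,dq,\qquad H_k^*=\min_{|X|\le k}H(X).$$
Any $k$ discs of squared radius $1/(2\pi bk)$ carry mass at most $1/2$, so
$$H_k^*\ge 1/(4\pi bk).\tag{1}$$

We use two classical facts [12, Theorems 6.2 and 7.5]. Let $h(N)$ be the optimal metric of $N$ points for the uniform density on the unit square. First, $Nh(N)$ tends to a constant $c_0>0$, and
$$kH_k^*\to c_0\Big(\int\sqrt\phi\Big)^2.\tag{2}$$
Second, if $k$-sensor configurations satisfy $H/H_k^*\to1$, then their empirical measures converge weakly to the density
$$\lambda=\sqrt\phi\Big/\int\sqrt\phi .\tag{3}$$

### 3.2 Lloyd descent with noise

The $k$ sensors consist of a set $Z$ of *parked* sensors and $n$ *mobile* sensors $P=(p_1,\dots,p_n)$. Let $m_i$ and $c_i$ be the mass and centroid of the Voronoi cell of $p_i$ in $Z\cup P$. For $\beta\ge1$, the mobile sensors follow
$$dp_i=2k\,m_i\,(c_i-p_i)\,dt+\sqrt{2/(\beta k)}\;d\xi_i,\tag{4}$$
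with normal reflection at $\partial Q$. The $\xi_i$ are independent planar Brownian motions.

The drift is $-k\nabla_{p_i}H$, the gradient law of [6], and it is zero when $m_i=0$. Each sensor can compute it from its Voronoi neighbors. Cell masses average $1/k$, so one unit of time is comparable to one Lloyd iteration. In that time the noise moves a sensor by about $\beta^{-1/2}$ times the spacing $k^{-1/2}$. The drift is bounded, so (4) has a unique weak solution by [25] and Girsanov's theorem.

We stop the descent at a time $\tau$ that is independent of everything else. We call $\tau$ *log-uniform* on an interval if $\log\tau$ is uniformly distributed. Brownian paths have infinite length, so we measure travel once per unit of time. Let $d(\tau)$ be the average, over the $k$ sensors, of the length of the polygon through the positions at times $0,1,\dots,\lfloor\tau\rfloor,\tau$.

### 3.3 Weighted-$D^2$ sampling for the initial configuration

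We use the sampling of [8] without its grid.

1. Draw $x_1$ from $\phi$.
2. For $j=1,\dots,k-1$, draw $x_{j+1}$ from the density proportional to $\phi\,D^2_{\{x_1,\dots,x_j\}}$.
3. Park the first $\lceil\eta k\rceil$ sensors, and let the others follow (4).

Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\eta\in(0,\varepsilon)$ and $\beta,T,C,k_0$, depending only on $Q,\phi,\varepsilon$, with the following property. Let $k\ge k_0$, and stop the above procedure at a time $\tau$ that is log-uniform on $[1,T]$. Then*
$$\mathrm E\,H(Z\cup P(\tau))\le(1+\varepsilon)H_k^*,\qquad \mathrm E\,d(\tau)\le C/\sqrt k .$$

Any ordinary Lloyd descent applied after time $\tau$ preserves the first bound. We prove the theorem at the end of Section 5.

## 4 Planned motion and its relation to the Lloyd descent

We now measure lengths in units of the spacing $k^{-1/2}$. Put $\Omega=\sqrt k\,Q$ and $\varphi(x)=\phi(x/\sqrt k)$, so that $|\Omega|=\int\varphi=k$. Define
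$$U(P)=\int_\Omega\varphi\,D_{Z\cup P}^2,\qquad J=\int_\Omega\varphi\,D_Z^3 .$$
Then $U=k^2H$, and (4) becomes $dP=-\nabla U\,dt+\sqrt{2/\beta}\,d\xi$ on $\Omega^n$. Deleting mobile sensors never decreases $U$. By (1) and $D^2\le1+D^3$,
$$k/(4\pi b)\le U\le k+J.\tag{5}$$

Let $\nu$ be the uniform law on $\Omega^n$, and let $\mathrm{Ent}(\mu)=\mathrm{KL}(\mu\,|\,\nu)$ denote relative entropy. A random start $(Z,P(0))$ is *$K$-admissible* if the conditional law $\mu_0$ of $P(0)$ given $Z$ has a bounded density and
$$\mathrm E\,[J+\mathrm{Ent}(\mu_0)]\le Kk .$$
A *plan of length at most $w$* is a random configuration $O=(o_1,\dots,o_n)\in\Omega^n$, depending on the start in any way, such that
$$\mathrm E\,\frac1k\sum_i\|o_i-p_i(0)\|\le w .$$

**Theorem 2.** *Given $Q,b,K$ and $\varepsilon\in(0,1)$, for every sufficiently large $\beta$ there are $T$ and $k_0$ such that the following hold for all $k\ge k_0$, all densities $\phi\le b$ and all $K$-admissible starts.*

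*(a) If $O$ is a plan of length at most $w$, where $w\ge1$, and $\tau$ is log-uniform on $[w^2,Tw^2]$, then*
$$\mathrm E\,U(P(\tau))\le(1+\varepsilon)\,\mathrm E\,U(O).$$

*(b) For every $t$, the configuration $P(t)$ is a plan of length at most $\sqrt{8(K+2)t}$.*

Part (b) shows that the order $w^2$ in (a) cannot be improved. It also shows that the displacement at time $\tau$ is $O(w)$.

In the next three lemmas $Z$ is fixed. Let $G\propto e^{-\beta U}$ be the Gibbs probability density on $\Omega^n$. For a law $\mu=\psi^2G\,dP$ with $\psi\ge0$, set
$$F(\mu)=\mathrm E_\mu U+\mathrm{Ent}(\mu)/\beta,\qquad I(\mu)=\int\|\nabla\psi\|^2G\,dP .$$
We will use the entropy inequality $\mathrm E_\mu f\le \mathrm{KL}(\mu|\mu')+\log\mathrm E_{\mu'}e^f$. The first lemma collects standard facts.

**Lemma 3.** *Let $\mu_t$ be the law of $P(t)$, where $\mu_0$ has a bounded density. Then:*

*(i) $F(\mu_t)+4\beta^{-2}\int_0^tI(\mu_s)\,ds\le F(\mu_0)$.*

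*(ii) For Lipschitz $\Phi$, $\ \mathrm E\,\Phi(P(t))\le \mathrm E\,\Phi(P(0))+2\beta^{-1}\mathrm{Lip}(\Phi)\int_0^t\sqrt{I(\mu_s)}\,ds$.*

*(iii) $\mathrm E\,\|P(s+t)-P(s)\|^2\le 8t\,(F(\mu_0)+k)$.*

*Proof*: The process is the reversible diffusion with Dirichlet form $\beta^{-1}\int\|\nabla\Phi\|^2G$. Thus, for $\Phi$ in the Sobolev space $W^{1,2}$,
$$\frac d{dt}\int\Phi\,\psi_t^2G=-\frac1\beta\int\nabla\Phi\cdot\nabla(\psi_t^2)\,G .$$
Cauchy–Schwarz gives (ii). Also
$$\mathrm{KL}(\mu|G)=\beta F(\mu)+\log\mathrm E_\nu e^{-\beta U}\le\beta F(\mu).$$
Testing with $\log(\psi_t^2+\sigma)$ and letting $\sigma\downarrow0$ therefore gives (i).

For the process started from $G$, the Lyons–Zheng decomposition [10, §5.7] gives $P(t)-P(0)=(\zeta-\zeta')/2$. Here $\zeta=\sqrt{2/\beta}\,\xi(t)$, and $\zeta'$ is the same functional of the reversed path, so it has the same Gaussian law. By convexity,
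$$\mathrm E_G\exp\big(\beta\|P(t)-P(0)\|^2/(8t)\big)\le2^n .$$
The entropy inequality for the process started from $\mu_s$, together with (i), gives (iii). ∎

The next lemma says that when $I(\mu)$ is small, few local rearrangements are profitable. Cut $\Omega$ into *districts* by a square grid of side $\Lambda$. Consider a family of disjoint *windows* $W\subset\Omega$, each of area $a$ and each inside one district. Given $A,\Delta,\kappa>0$, call $P$ *improvable in $W$* if both of the following hold:

- Deleting the mobile sensors in $W$ raises $U$ by at most $A$.
- Redrawing them independently and uniformly in $W$ lowers $U$ by at least $\Delta$ with probability at least $\kappa$.

**Lemma 4.** *For every law $\mu$,*
$$\sum_W\mu(P\text{ is improvable in }W)\le\frac2\kappa\Big(\frac ka\,e^{-\beta\Delta}+e^{\beta A}\Lambda^2I(\mu)\Big).$$

*Proof*: Let $G_W(P)$ be $G(P)$ with $U$ evaluated after deleting the mobile sensors in $W$, keeping the same normalizing constant. Define $G_i(P)$ in the same way by deleting only sensor $i$. Then $G_i\le G$ and $G_i$ does not depend on $p_i$. Moreover $G_W\le G_i$ whenever $p_i\in W$.

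Let $\mathcal K(P,dP')$ be the kernel that redraws the sensors in $W$. It preserves Lebesgue measure. If $P$ is improvable and $U(P')\le U(P)-\Delta$, then
$$\psi(P)^2G(P)\le2e^{-\beta\Delta}\psi(P')^2G(P')+2e^{\beta A}(\psi(P)-\psi(P'))^2G_W(P).$$
Integrating over these pairs gives
$$\kappa\,\mu(\text{improvable in }W)\le2e^{-\beta\Delta}+2e^{\beta A}\mathcal E_W,$$
where $\mathcal E_W=\iint(\psi(P)-\psi(P'))^2G_W(P)\,\mathcal K(P,dP')\,dP$.

Let $\psi_i(P)$ be the average of $\psi$ as $p_i$ ranges over its current district. Fix the labels of the sensors in $W$ and the positions of all other sensors. Then $G_W$ is constant, and $\psi_i$ does not depend on $p_i\in W$. The Efron–Stein inequality for the uniform product measure on the remaining coordinates gives
$$\mathcal E_W\le2\sum_i\int_{\{p_i\in W\}}(\psi-\psi_i)^2\,G_i\,dP .$$
Each district is convex with diameter at most $\sqrt2\Lambda$, so its Poincaré constant is at most $2\Lambda^2/\pi^2$ [21]. Since the windows are disjoint,
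$$\sum_W\mathcal E_W\le\frac{4\Lambda^2}{\pi^2}\sum_i\int\|\nabla_i\psi\|^2G_i\,dP\le\Lambda^2I(\mu).$$
There are at most $k/a$ windows, and the lemma follows. ∎

Now consider a planner who pays $1/\ell$ per unit of distance. Its best total cost from $P$ is
$$U_\ell(P)=\min_{O\in\Omega^n}\Big\{U(O)+\frac1\ell\sum_i\|p_i-o_i\|\Big\}.$$
The following inequality is the core of the paper.

**Lemma 5.** *Let $\delta\in(0,1)$ and $\beta\ge200\,\delta^{-5}$. There are $C,k_0$, depending only on $Q,b,\delta,\beta$, such that for all $k\ge k_0$, all $\ell\ge1$ and all laws $\mu$,*
$$\mathrm E_\mu U\le\mathrm E_\mu U_\ell+8\delta\big(k+J+\mathrm{Ent}(\mu)/\beta\big)+C\ell^2I(\mu).$$

*Proof*: We split the planner's move into rearrangements of windows whose area does not depend on $k$ or $\ell$.

*Step 1: Windows.* Put $r=1/\delta$, $\rho=\delta^2/10$ and $\Gamma=\pi br^2(r+1)^2$. Choose, in this order:

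- a multiple $L$ of $\rho$ with $L\ge4\delta^{-4}$;
- a number $M\ge L^2/\rho^2$ with $\log(M/L^2)\ge2\beta\Gamma/\delta$;
- an integer $m$ with $\Gamma M/\sqrt m\le\delta$ and $2br^2e^{-m}\le\delta$;
- a large multiple $\Lambda_0\ge2\Gamma$ of $L$.

Set $a=mL^2$ and $\Lambda=\Lambda_0\lceil\ell\rceil$. Take nested square grids of *pixels* of side $\rho$, *blocks* of side $L$ and districts of side $\Lambda$, with a common uniform random shift.

A block is *interior* if it lies in $\Omega$. In each district, order the interior blocks uniformly at random and group them $m$ at a time, leaving fewer than $m$ over. The union of each group is a window. Write $\mathrm E'$ for expectation over the shift and the orderings, which are independent of $P$.

The number $n_\partial$ of non-interior blocks meeting $\Omega$ is $O(\sqrt k)$. The number of districts is $O(1+k/\Lambda_0^2)$. So for large $\Lambda_0$ and $k_0$, at most $k$ blocks meet $\Omega$, and
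$$br^2\,\Big|\Omega\setminus\bigcup W\Big|+\Gamma Mn_\partial\le\delta k .\tag{6}$$

*Step 2: Localizing the metric.* Call $x\in\Omega$ *regular* if $D_Z(x)\le r$ and $x$ is farther than $r$ from every block edge. Let $E$ be the integral of $\varphi D_Z^2$ over the irregular points. Then
$$\mathrm E'E\le J/r+4r^3k/L\le\delta(J+k).\tag{7}$$

At a regular point, mobile sensors outside its block are irrelevant. Let $U_W(P)$ be the integral of $\varphi D_{Z\cup P}^2$ over the regular points of $W$. It depends only on the mobile sensors in $W$, and it lies in $[0,br^2a]$.

Let $e_W(P)$ be the integral of $\varphi D_Z^2$ over those irregular points whose nearest sensor is a mobile sensor in $W$, with ties broken by label. Then $\sum_We_W\le E$. Suppose $P'$ arises from $P$ by moving the mobile sensors of $W$ within $W$, or by deleting them. Then
$$U(P')-U(P)\le U_W(P')-U_W(P)+e_W(P).\tag{8}$$

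*Step 3: Imitating the planner in one window.* Fix $P$ and let $O$ attain $U_\ell(P)$. Mark the pixels that contain a point of $O$. For a block or window $B$, let $q_B$ be its number of marked pixels and $N_B$ its number of sensors of $P$.

Select $q=\min(q_W,N_W)$ marked pixels in $W$. A redraw $P'$ hits all of them with probability at least
$$q!\,(\rho^2/a)^q\ge e^{-a/\rho^2}=:\kappa .$$
In that event,
$$U_W(P')\le U_W(O)+\delta\int_W\varphi+\Gamma\,(q_W-N_W)_+ .\tag{9}$$
Indeed, the regular points within distance $r$ of one unselected marked pixel contribute at most $\Gamma$. At every other regular point of $W$, the distance $s=D_{Z\cup O}\le r$ grows by at most $\sqrt2\rho$, and $(s+\sqrt2\rho)^2\le s^2+\delta$.

Define
$$X_W=U_W(P)-U_W(O)-\delta\int_W\varphi-\Gamma(q_W-N_W)_+-e_W(P).$$
Always $X_W\le br^2a$. If $X_W>\delta a$, then $e_W(P)\le U_W(P)$. In that case (8) and (9) show that $P$ is improvable in $W$, with $A=br^2a$ and $\Delta=\delta a$.

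Let $\mathcal N$ be the number of windows in which $P$ is improvable. Then $\sum_WX_W\le\delta k+br^2a\,\mathcal N$. We also have $\sum_WU_W(O)\le U(O)$ and $\sum_WU_W(P)\ge U(P)-E-br^2|\Omega\setminus\bigcup W|$. Therefore
$$U(P)\le U(O)+2\delta k+2E+br^2\Big|\Omega\setminus\bigcup W\Big|+\Gamma\sum_W(q_W-N_W)_++br^2a\,\mathcal N.\tag{10}$$

*Step 4: Windows have enough sensors.* Put $y_B=q_B-\min(N_B,M)$, so that $|y_B|\le M$. Put $Y=\sum_B(N_B-M)_+$, summed over all blocks.

Fix the shift, and let $\mathcal B$ be the set of interior blocks of one district. Each of its windows is a uniform $m$-subset of $\mathcal B$, so the sum of $y_B$ over a window has variance at most $mM^2$. Hence the expected sum of $(q_W-N_W)_+$ over the windows of this district is at most
$$\Big(\sum_{B\in\mathcal B}y_B\Big)_++|\mathcal B|\,M/\sqrt m .$$

Let $n_\times$ be the number of indices $i$ for which $p_i$ and $o_i$ lie in different districts. Summed over districts, the first term is at most $n_\times+Y+Mn_\partial$. The shifted grid separates $p_i$ from $o_i$ with probability at most $2\|p_i-o_i\|/\Lambda$, and $2\Gamma/\Lambda\le1/\ell$. Averaging (10) and using (6) and (7), we obtain
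$$U(P)\le U_\ell(P)+6\delta k+2\delta J+\Gamma\,\mathrm E'Y+br^2a\,\mathrm E'\mathcal N .\tag{11}$$

*Step 5: The last two terms.* Fix the grids and the windows. At most $k/M$ blocks contain more than $M$ sensors. Any family of that many blocks covers at most a fraction $L^2/M$ of $\Omega$, and there are at most $2^k$ families. With $s=\log(M/L^2)$ this gives
$$\mathrm E_\nu e^{sY}\le2^k(1+e^sL^2/M)^k=4^k .$$
The entropy inequality and the choice of $M$ now give
$$\Gamma\,\mathrm E_\mu Y\le\delta\big(k+\mathrm{Ent}(\mu)/\beta\big).$$
Since $\beta\delta\ge2/\rho^2$, Lemma 4 gives
$$br^2a\,\mathrm E_\mu\mathcal N\le2br^2k\,e^{-a/\rho^2}+C\ell^2I(\mu)\le\delta k+C\ell^2I(\mu).$$
Integrating (11) against $\mu$ completes the proof. ∎

*Proof of Theorem 2*: Expectations now include $Z$, and $\mu_t$ is the law of $P(t)$ given $Z$. By (5), $\mathrm EF(\mu_0)\le(K+1)k$. Part (b) follows from Lemma 3(iii) and Cauchy–Schwarz.

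For (a), put $\delta=\varepsilon/(72\pi b(K+1))$ and take $\beta\ge200\delta^{-5}$. Define
$$v(t)=\frac2\beta\sqrt{\mathrm E\,I(\mu_t)/k},\qquad V(t)=w+\int_0^tv(s)\,ds .$$
Lemma 3(i) gives $\int_0^\infty v^2\le K+1$ and $\mathrm E\,\mathrm{Ent}(\mu_t)/\beta\le(K+1)k$. The function $U_\ell$ is $(\sqrt k/\ell)$-Lipschitz, so Lemma 3(ii) gives
$$\mathrm E\,U_\ell(P(t))\le\mathrm E\,U(O)+kV(t)/\ell .$$
Applying Lemma 5 with $\ell=V(t)/\delta$, we get
$$\mathrm E\,U(P(t))\le\mathrm E\,U(O)+17\delta(K+1)k+C_1k\,V(t)^2v(t)^2 .$$
The left side is also at most $(K+1)k$. Since $\min(x,y)\le\sqrt{xy}$, the last term may be replaced by $C_2kV(t)v(t)$. The constants $C_1,C_2$ do not depend on $k$ or $w$.

Hardy's inequality states that $\|t^{-1}\int_0^tv\|_{L^2}\le2\|v\|_{L^2}$ on $(0,\infty)$. Together with $\int_{w^2}^\infty w^2t^{-2}dt=1$ and Cauchy–Schwarz, it gives
$$\int_{w^2}^\infty V(t)v(t)\,\frac{dt}t\le\big(1+2\sqrt{K+1}\big)\sqrt{K+1}\le3(K+1).$$
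Thus $\mathrm E[V(\tau)v(\tau)]\le3(K+1)/\log T$. Choose $\log T=3C_2/\delta$. Then
$$\mathrm E\,U(P(\tau))\le\mathrm E\,U(O)+18\delta(K+1)k .$$
The last term equals $\varepsilon k/(4\pi b)$, which is at most $\varepsilon\,\mathrm E\,U(O)$ by (5). ∎

The parked sensors enter this proof only through the cap $D_Z$ in $D_{Z\cup P}=\min(D_Z,D_P)$. Replacing that cap by a constant $R\ge1$ proves Theorem 2 for sensors of range $R$ spacings, with no parked sensors.

## 5 Guarantees on the distance traveled with weighted-$D^2$ sampling

**Theorem 6.** *For every $\eta\in(0,1/4)$ there are $K,w,k_0$ such that, for $k\ge k_0$, the start of Section 3.3 is $K$-admissible and has a plan $O$ of length at most $w$ with*
$$\mathrm E\,U(O)\le(1+2\eta)\,k^2H_k^* .$$

We use two lemmas.

**Lemma 7.** *The start of Section 3.3 is $K$-admissible, with $K$ depending only on $Q,b,\eta$.*

*Proof*: Work in $\Omega$. Let $z=\lceil\eta k\rceil$, let $D_j$ be the distance to the first $j$ points, and put $d_j=D_j(x_{j+1})$. The points $x_{j+1}$ with $d_j\ge s$ are pairwise at least $s$ apart, so there are at most $C_Qk/s^2$ of them. Hence, deterministically,
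$$\sum_{j\le z}d_j\le\Sigma:=2\sqrt{C_Qkz}.$$

By Hölder's inequality, for $j\le z$,
$$a_j:=\mathrm E[d_j\mid x_1,\dots,x_j]=\frac{\int\varphi D_j^3}{\int\varphi D_j^2}\ge\Big(\frac1k\int\varphi D_j^3\Big)^{1/3}\ge(J/k)^{1/3}.$$
Given $x_1,\dots,x_j$, the expectation of $a_j+\dots+a_z$ is at most $\Sigma$. Using this three times,
$$z^3\,\mathrm EJ/k\le6\,\mathrm E\sum_{i\le j\le l\le z}a_ia_ja_l\le6\Sigma^3 .$$
So $\mathrm EJ\le C\eta^{-3/2}k$.

Given $Z$, the density of $P(0)$ with respect to $\nu$ is
$$\prod_{j=z}^{k-1}\frac{k\,\varphi(x_{j+1})\,d_j^2}{\int\varphi D_j^2}\le\prod_{j=z}^{k-1}4\pi b^2d_j^2,$$
by (5). This is bounded. For $j\ge z$ we have $\mathrm Ed_j\le4\pi b\,\mathrm EJ/k$. Jensen's inequality now gives $\mathrm E\,\mathrm{Ent}(\mu_0)=O(k)$. ∎

The second lemma says that the sampling produces the optimal density (3) on the scale of the sensor spacing. It is stated in the original units and proved in the Appendix.

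**Lemma 8.** *For almost every $q$ with $\phi(q)>0$ and every $\alpha\in(0,1]$, the following holds. Let $S$ be the square containing $q$ in the grid of side $\ell/\sqrt k$. Let $N$ be the number of the first $\lceil\alpha k\rceil$ sampled points that lie in $S$. Then for every $\delta>0$,*
$$\lim_{\ell\to\infty}\limsup_{k\to\infty}\Pr\big(|N/\ell^2-\alpha\lambda(q)|>\delta\big)=0 .$$

*Proof of Theorem 6*: Cut the rescaled plane into squares of side $\ell$. In each square contained in $\Omega$, rearrange its mobile sensors optimally for the uniform density on that square. Leave all other sensors in place. This plan $O$ has length at most $\sqrt2\,\ell$.

Fix $r>0$. Let $f(q)$ be the mean of $\varphi\min(D_{Z\cup O},r)^2$ over the square containing $\sqrt k\,q$. Then $f\le br^2$, and
$$U(O)/k\le\int f(q)\,dq+J/(rk).$$

At a Lebesgue point of $\phi$ with $\phi(q)=0$, we have $f(q)\to0$ as $k\to\infty$. At an interior Lebesgue point with $\phi(q)>0$,
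$$f(q)\le\phi(q)\,\ell^2h(N')+o(1),$$
where $N'$ is the number of mobile sensors in the square and $h(0)=\infty$. By Lemma 8 with $\alpha=1$ and $\alpha=\eta$, the ratio $N'/\ell^2$ tends in probability to $(1-\eta)\lambda(q)$.

Since $f$ is bounded and supported near $Q$, the reverse Fatou lemma gives
$$\limsup_{\ell\to\infty}\limsup_{k\to\infty}\frac{\mathrm E\,U(O)}k\le\frac{c_0}{1-\eta}\int_{\phi>0}\frac\phi\lambda+\frac Kr=\frac{c_0(\int\sqrt\phi)^2}{1-\eta}+\frac Kr .$$
Now $1/(1-\eta)<1+2\eta$. Choose $r$ and then $\ell$ large, and apply (2). ∎

*Proof of Theorem 1*: Take $\eta=\varepsilon/8$, and take $K$ and $w\ge1$ from Theorem 6. Apply Theorem 2(a) with accuracy $\varepsilon/4$, which fixes $\beta$. Its proof remains valid for every larger value of its constant $T$. So for every sufficiently large $T$ independent of $k$,
$$\mathrm E\big[H(Z\cup P(\tau))\,\big|\,\tau\ge w^2\big]\le(1+\varepsilon/4)^2H_k^* .$$
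The event $\tau<w^2$ has probability $2\log w/\log T$. Conditional on it, the expected metric is at most $4\pi b(K+1)H_k^*$, by (1) and (5). Taking $T$ large proves the first bound.

Each polygon has at most $T+1$ segments, each of duration at most 1. By Lemma 3(iii), each contributes at most $\sqrt{8(K+2)/k}$ to $\mathrm E\,d(\tau)$ in the original units. This proves the second bound. ∎

## 6 Comparison with the uniform random initial configuration

We now make the comparison that [8] made by simulation. Distances in the next statement are in the original units.

**Theorem 9.** *Suppose that $\phi$ is not almost everywhere constant on $Q$, and that the $k$ initial positions are independent and uniform. There are $\varepsilon_0,c>0$ such that the following hold for all large $k$.*

*(a) Any motion that achieves $\mathrm EH\le(1+\varepsilon_0)H_k^*$ has expected average displacement at least $c$.*

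*(b) Suppose that (4), with any $\beta\ge1$ and any fixed set of parked labels, achieves this coverage at time $\tau$. Then $\mathrm E\tau\ge ck$.*

*Conversely, for every $\varepsilon>0$ and suitable $\eta,\beta$, a time $\tau=O(k)$ suffices to achieve $\mathrm EH\le(1+\varepsilon)H_k^*$ for all large $k$.*

*Proof*: Since $\lambda$ is not uniform, there is a 1-Lipschitz function $g$ with $\int g\lambda-\int_Qg=3\gamma>0$. By (3) there is $\varepsilon_0>0$ such that, for large $k$, every configuration with $H\le(1+2\varepsilon_0)H_k^*$ has an average of $g$ of at least $\int g\lambda-\gamma$. Otherwise we could extract an asymptotically optimal sequence that violates (3).

By Markov's inequality applied to $H-H_k^*$, the final configuration has this property with probability at least $1/2$. With probability at least $3/4$, the initial average of $g$ is at most $\int_Qg+\gamma$. When both events occur, the average displacement is at least $\gamma$. Its expectation is therefore at least $\gamma/4$, which proves (a).

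By convexity of $\Omega$, the distance from any point of $\Omega$ to $j$ uniform sensors exceeds $s$ with probability at most $e^{-c_Qjs^2/k}$. Also $\mathrm{Ent}(\mu_0)=0$. Taking $j=k$ gives $\mathrm EF(\mu_0)\le C_Qk$. By Lemma 3(iii), the expected average displacement in the original units is at most $\sqrt{8(C_Q+1)\,\mathrm E\tau/k}$. With (a), this proves (b).

Taking $j=\lceil\eta k\rceil$ shows that the start is admissible. Moving the mobile sensors to an optimal $n$-sensor configuration is a plan of length $O(\sqrt k)$. By (2), its metric is at most $(1+2\eta)H_k^*$ for $\eta<1/4$ and large $k$. Theorem 2(a) gives the last claim. ∎

For a nonconstant density and a fixed small $\varepsilon$, the results are as follows.

| Initial configuration | Time to reach $(1+\varepsilon)H_k^*$ | Average distance traveled |
|---|---|---|
| Weighted-$D^2$ | $O(1)$ | $O(k^{-1/2})$ |
| Uniform random | $\Theta(k)$ | $\Omega(1)$ |

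## 7 Conclusions and future work

The noisy Lloyd descent matches a centralized planner in a time proportional to the square of the planner's travel distance. The weighted-$D^2$ sampling makes that distance a bounded number of sensor spacings. Together these facts give near-optimal coverage in a time that does not grow with the network. Independent sampling from $\lambda$ would also satisfy Lemma 8. The weighted-$D^2$ rule arrives at $\lambda$ by itself, while keeping its worst-case guarantee for every $k$.

Our results concern the dependence on $k$. The constant $T$ from the proof is far too large for practical use, and the threshold $k_0$ in Theorem 1 depends on the density. As in [8], the cost of making the initial placement is not counted. It remains open to find the true dependence on $\varepsilon$, to remove the parked sensors, and to bound the total travel of the descent without noise.

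## Appendix: Proof of Lemma 8

We run the sampling in continuous time. Take a Poisson process of unit intensity of quadruples $(x,t,u,v)\in\mathbb R^2\times(0,\infty)^3$. Given a bounded, compactly supported $g\ge0$ and a first point, define the *$g$-process* as follows. Its *candidates* are the quadruples with $v<g(x)$. A candidate is accepted at time $t$ if $u<D_{t-}(x)^2$, where $D_t$ is the distance to the points present at time $t$.

Points are thus born at rate $g(x)D_t(x)^2dx$. For $g=\phi$ and a first point drawn from $\phi$, they form the weighted-$D^2$ sample in order of birth.

Let $N_t(S)$ be the number of points in a square $S$ at time $t$. Accepted candidates with $u\ge s^2$ are pairwise more than $s$ apart. So for every $s>0$,
$$N_t(S)\le C(1+|S|/s^2)+\Big(\text{a Poisson variable of mean }ts^2\!\int_Sg\Big).\tag{12}$$

Write $B(y,s)$ for the open disc. Call a process *$A$-regular at $y$* if $g\le A$ and, for every $s\ge1$, either $\int_{B(y,s)}g\ge s^2/A$ or the first point lies in $B(y,2s)$. A candidate in $B(y,s)$ with $u<s^2$ guarantees a point in $B(y,2s)$, whether or not it is accepted. Hence
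$$\Pr(D_t(y)>2s)\le e^{-ts^4/A}\quad(s\ge1),\qquad \mathrm E\,D_t(y)^2\le C_At^{-1/2}\quad(t\le1).\tag{13}$$

The next lemma shows that the process forgets both its early history and its distant surroundings.

**Lemma 10.** *For $A\ge1$ and $\delta>0$ there is $R$ with the following property. Consider two processes built from the same quadruples. Suppose each is $A$-regular at $y$, has its first point outside $B(y,R)$, and satisfies $\int_{B(y,R)}|g-1|\le R^{-3}$. Then, with probability at least $1-5\delta$, they have the same points in $B(y,1)$ at time 1.*

*Proof*: Take $y=0$. Call the quadruples with $v<1$ *standard*. In Steps 2 and 3 we treat the standard quadruples as the candidates of both processes. Step 4 bounds the probability that this makes a difference.

*Step 1: Good times.* For $t\le1$ and $\kappa\ge1$, put $s=t^{-1/4}/\kappa$, and assume $s\le R$. By (13), $\Pr(D_t(0)>\kappa^2s)\le C_A/\kappa^2$. The expected number of points born in $B(0,s)$ by time $t$ is at most
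$$A\pi s^2\int_0^t\mathrm E(D_{t'}(0)+s)^2\,dt'\le C_A'/\kappa^2 .$$
Call $t$ *good* if $s\le D_t(0)\le\kappa^2s$ in both processes. Fix $\kappa$ so that each such $t$ is good with probability at least $1-\delta$.

*Step 2: A burst.* Let $\theta<1/10$. After a good time $t$, a candidate in $B(0,s)$ can be accepted only if $u\le4\kappa^4s^2$. Consider the standard quadruples in $B(0,s)$ with such $u$ and with time in $(t,2t]$. We say that a *burst* occurs if both of the following hold:

- There is exactly one in each disc $B(z,\theta s/10)$ with $z\in\theta s\mathbb Z^2\cap B(0,3s/4)$, and there are no others.
- Each of them has $u<(\theta s/10)^2$.

The burst is independent of the past. Its probability $c(\kappa,\theta)>0$ does not depend on $t$, because $ts^4=\kappa^{-4}$.

If a burst follows a good time, both processes accept all of its points. At time $2t$ they then agree in $B(0,s)$, and $D\le\theta s$ on $B(0,s/2)$.

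*Step 3: Agreement persists.* We claim that, for small $\theta$, the processes then agree in $B(0,s/4)$ at all later times with probability at least $1-\delta$.

Rescale so that $\theta s=1$ and the intensity remains 1, and restart the clock. Put $n=1/(2\theta)$. Initially the processes agree in $B(0,n)$, and $D\le1$ there. For $j\ge0$, let epoch $j$ be the interval $(2^j-1,2^{j+1}-1]$, and put
$$w_j=j+\lceil\log n\rceil,\qquad d_j=w_j2^{-j/4}.$$

We first show that, with high probability, $D\le d_j$ on $B(0,n)$ at the start of every epoch $j$. This is automatic if $d_j\ge1$. Otherwise it suffices that each grid square of side $d_j/4$ meeting $B(0,n)$ has received a candidate with $u<(d_j/4)^2$. This fails with probability at most
$$Cn^22^{j/2}e^{-w_j^4/512}.\tag{14}$$

Now suppose that a candidate in $B(0,n)$ is accepted in epoch $j$ by only one process. Then it has $u<d_j^2$, and it lies within $d_j$ of an earlier point that belongs to only one process. So disagreement advances only along time-ordered chains of candidates with $u<d_j^2$ and steps of length at most $d_j$. The expected number of such chains of $N$ candidates in $B(0,n)$ during epoch $j$ is at most
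$$n^2d_j^{-2}(\pi w_j^4)^N/N!\,.\tag{15}$$

Take $N=w_j^5$. The sums over $j$ of (14) and (15) tend to zero as $n\to\infty$. Outside these events, disagreement advances into $B(0,n)$ by at most $\sum_jw_j^5d_j=O(\log^6n)$. For large $n$ this is less than $n/2$, which proves the claim. Fix $\theta$ accordingly.

*Step 4: Repeated trials.* Consider the times $t_i=2^{-i}(4\kappa)^{-4}$ for $1\le i\le m$. The intervals $(t_i,2t_i]$ are disjoint and lie in $(0,1]$. The corresponding radii satisfy $s_i\ge4$. Take $R\ge s_m$.

By Markov's inequality, at least $m/2$ of these times are good with probability at least $1-2\delta$. The probability that this happens and no good time is followed by a burst is at most $(1-c(\kappa,\theta))^{m/2}$. Choose $m$ to make this at most $\delta$. Applying Step 3 after the first such burst loses another $\delta$.

Up to time 1, Steps 2 and 3 use only quadruples in $B(0,R)$ with $u\le4\kappa^4R^2$. The expected number of these that are standard but not candidates of one of the processes, or conversely, is at most $8\kappa^4/R$. This is at most $\delta$ for large $R$. ∎

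*Proof of Lemma 8*: For $y\in\mathbb Z^2$, consider the process with $g=1_{B(y,R)}$ and first point $y+(R,0)$. It is 1-regular at $y$. Let $N^R(y)$ be its count at time 1 in the unit square centered at $y$. These variables are identically distributed, and they are independent at distances greater than $2R$.

By (12), counts in unit squares have second moments bounded in terms of $A$. Lemma 10 therefore gives closeness of the counts in $L^1$. In particular, $\mathrm EN^R(0)$ converges to a constant $c_*$ as $R\to\infty$.

Now take the $\phi$-process and a Lebesgue point $q$ with $\phi(q)>0$. Magnify space about $q$ by $(t\phi(q))^{1/4}$ and divide time by $t$. This gives a $g_t$-process, with $g_t\to1$ in $L^1_{\rm loc}$ as $t\to\infty$. Its first point escapes to infinity.

The ratio $s^{-2}\int_{B(q,s)}\phi$ is bounded below for $0<s\le\operatorname{diam}Q$. Hence there is $A=A(q)$ such that, for each fixed $y$, the rescaled process is $A$-regular at $y$ for all large $t$. For $s\ge2\|y\|$ this follows from $B(y,s)\supset B(0,s/2)$. For $1\le s\le2\|y\|$ it follows from the $L^1_{\rm loc}$ convergence.

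So, as $t\to\infty$, the count in each fixed unit square is within $o_R(1)$ of $N^R(y)$ in $L^1$, where $o_R(1)\to0$ as $R\to\infty$ independently of $y$. The average of $N^R(y)$ over a square of side $\ell'$ has variance $O(R^2/\ell'^2)$, and only $O(\ell')$ unit squares meet its boundary. Letting $t$, then $\ell'$, and then $R$ tend to infinity, we obtain
$$\lim_{\ell\to\infty}\limsup_{t\to\infty}\ \sup_S\ \mathrm E\,\big|N_t(S)/\ell^2-c_*\sqrt{\phi(q)}\big|=0.\tag{16}$$
Here $S$ ranges over the axis-parallel squares of side $\ell t^{-1/4}$ that contain $q$.

Let $\phi_S$ be the mean of $\phi$ on $S$. Optimizing $s$ in (12) gives
$$\mathrm EN_t(S)/\ell^2\le C\big(\ell^{-2}+\sqrt{\phi_S}\big).$$
Thus (16) also holds at Lebesgue points with $\phi(q)=0$, and the expectations in (16) are uniformly bounded. Take $S$ to be the grid square containing $q$, and integrate over $q$. This yields
$$N_t(Q)/\sqrt t\to\gamma:=c_*\int\sqrt\phi\quad\text{in }L^1 .\tag{17}$$
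By (1), the birth rate with $j$ points present is at least $1/(4\pi bj)$. The $j$th point is therefore born at expected time $O(j^2)$, which forces $\gamma>0$.

Finally, fix $0<\alpha_-<\alpha<\alpha_+$ and put $t_\pm=(\alpha_\pm k/\gamma)^2$. By (17), with probability tending to 1, point number $\lceil\alpha k\rceil$ is born between $t_-$ and $t_+$. Then $N_{t_-}(S)\le N\le N_{t_+}(S)$.

For a square of side $\ell/\sqrt k$, (16) shows that $N_{t_\pm}(S)/\ell^2$ tends to $\alpha_\pm c_*\sqrt{\phi(q)}/\gamma=\alpha_\pm\lambda(q)$, as $k\to\infty$ and then $\ell\to\infty$. Letting $\alpha_\pm\to\alpha$ proves the lemma. ∎
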